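# Two Independent Copies: A Short Proof of the Complexity of Strategy Selection in Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Ji showed that strategy selection in Limited Memory Influence Diagrams is NP-complete under bounded induced width and NP^PP-complete in general. This paper obtains both hardness results from one identity: the product of two independent copies of a variable has the square of its mean as expectation. Applied to a chain, the identity gives an exact reduction from Partition. Applied to a circuit, it gives NP^PP-hardness directly from the definition of the class, so the completeness theorem for E-MAJSAT is no longer needed. The same argument proves hardness for polytrees with ternary variables, without the rounding analysis of the published proof.

## 1 INTRODUCTION

A Limited Memory Influence Diagram (LIMID) describes a decision problem in which each choice is made from a prescribed set of observations [10]. *Strategy selection* asks for decision rules of largest expected utility. De Campos and Ji [5, Theorem 1] determined its complexity: the decision version is NP-complete when the induced width is bounded, and NP^PP-complete without that restriction.

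In this paper we prove their theorem with one device. If two copies of a network share their decision nodes, a utility node can charge the square of an expectation. Utilities add, so a diagram can test whether many expectations vanish at once. One such test solves Partition, and a list of them checks all the oracle answers in an NP^PP computation.

Earlier proofs treat the two cases separately. The sketch in [5] adapts a MAXSAT reduction for credal networks [4] and the E-MAJSAT reduction of Park and Darwiche [15]. The first belongs to a line of clause-checking constructions [14, 15]. The second is brief because its difficulty lies in the completeness of E-MAJSAT [11], which rests on Torán's work on counting classes [16]. Mauá, de Campos and Zaffalon [12] later proved hardness for ternary polytrees, using Partition and rational approximations of exponentials.

Several of our ingredients are borrowed. Running two copies to turn an equality into a threshold is known for probabilistic automata [8], and a product of the form $t(1-t)$ drives de Campos's Partition reduction for MAP [3]. Guessing the exact counts behind oracle answers comes from [16], and squaring is a standard operation on counting functions [7]. Our chain is weighted reservoir sampling [2], and we represent gates by nodes as in [15]. The membership arguments are the usual ones [5, 6, 7], written out in full. The contribution is to let the diagram do the squaring and the summing, which removes the intermediate results.

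Section 2 fixes notation. Section 3 presents the two-copy construction, and Section 4 applies it twice and proves the theorem. Section 5 compares the proof with earlier ones and explains the conventions. Section 6 concludes.

## 2 INFLUENCE DIAGRAMS

A LIMID is a directed acyclic graph with chance nodes $\mathcal C$, decision nodes $\mathcal D$ and childless utility nodes $\mathcal U$. Every node $X$ of $\mathcal X=\mathcal C\cup\mathcal D$ has a finite domain $\Omega_X$, and $\pi(X)$ denotes its parents. A chance node $C$ carries a rational table $p(C|\pi(C))$. A utility node $U$ carries a rational table $f_U$ indexed by the configurations of its parents.

A *strategy* $\Delta$ supplies a conditional distribution $\delta_D(D|\pi(D))$, called a *policy*, for each decision node. Writing $p_\Delta$ for the product of all chance tables and policies, we have

$$EU(\Delta)=\sum_{\mathbf x\in\Omega_{\mathcal X}}p_\Delta(\mathbf x)\sum_U f_U(\mathbf x),\qquad MEU=\max_\Delta EU(\Delta).\tag{1}$$

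Expression (1) is affine in each single distribution of a policy when the others are fixed. These distributions can therefore be replaced, one at a time, by point masses without lowering $EU$. So the maximum is attained by a *pure* (deterministic) strategy.

The size $N$ of an instance counts the bits of the input and the entries of the policy tables. The *moral graph* joins each node to its parents and joins parents of a common child. To *eliminate* a node, join its remaining neighbors and delete it. The node and those neighbors form its *cluster*, in which a utility node counts as having one state.

Fix any constant $\gamma\ge1$. An instance has *bounded induced width* if some elimination ordering gives every cluster at most $N^\gamma$ configurations. This is the logarithmic bound of [5], with width measured by the logarithm of the largest table, as in [15]. For suitable $\gamma$, it covers constant treewidth with arbitrary domains, logarithmic treewidth with bounded domains, and all polytrees. Section 5.1 explains why the theorem needs these conventions.

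A language is in PP if some polynomial-time machine with fair coins accepts exactly its members with probability greater than $1/2$. A language is in NP^PP if it is accepted by a nondeterministic polynomial-time machine with an oracle in PP. We use two textbook facts:

1. *Partition* is NP-complete [9]: given positive integers $a_1,\dots,a_n$ in binary, decide whether $\sum_i a_id_i=0$ for some $\mathbf d\in\{-1,1\}^n$.
2. For a fixed polynomial-time algorithm and a given input length, one can build, in time polynomial in that length, a Boolean circuit of fan-in at most two that computes the same output [1, Chapter 6].

## 3 BALANCED NETWORKS

By a *network* we mean a LIMID without utility nodes in which the decision nodes have no parents. A pure strategy is then just a configuration $\mathbf d$ of the decisions. Mark some chance nodes $Z_i$ with values in $\{-1,0,1\}$, and let $\mu_i(\mathbf d)$ be the mean of $Z_i$ under $\mathbf d$. We say that $\mathbf d$ *balances* the network if every $\mu_i(\mathbf d)$ is zero.

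The *double* of the network is the LIMID obtained in two steps:

- Add a copy $C'$ of each chance node $C$, with the same table. Its parents are the decision parents of $C$ and the copies of the chance parents of $C$.
- For each marked node, add a utility node with parents $Z_i,Z_i'$ and value $-Z_iZ_i'$.

**Lemma 1** *Let $M$ be a positive integer such that $M\mu_i(\mathbf d)$ is an integer for all $i$ and $\mathbf d$. Some $\mathbf d$ balances the network if and only if its double has $MEU>-1/M^2$.*

*Proof*: Once $\mathbf d$ is fixed, the two copies are independent and identically distributed. Hence

$$EU(\mathbf d)=-\sum_i \mathbb E[Z_iZ_i']=-\sum_i\mu_i(\mathbf d)^2.\tag{2}$$

This is zero if $\mathbf d$ balances the network, and at most $-1/M^2$ otherwise. □

## 4 STRATEGY SELECTION THROUGH BALANCING

### 4.1 PARTITION AS A BALANCING PROBLEM

Given $a_1,\dots,a_n$, put $A_i=a_1+\dots+a_i$. Take decision nodes $D_1,\dots,D_n$ and chance nodes $S_1,\dots,S_n$, all with values $\pm1$. Node $S_1$ copies $D_1$. For $i>1$, node $S_i$ copies $D_i$ with probability $a_i/A_i$ and copies $S_{i-1}$ otherwise. Then $A_i\,\mathbb E[S_i]=A_{i-1}\,\mathbb E[S_{i-1}]+a_id_i$, so

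$$\mathbb E[S_n]=\frac{a_1d_1+\dots+a_nd_n}{A_n}.\tag{3}$$

Mark only $S_n$. The balancing configurations are exactly the solutions of Partition, and Lemma 1 applies with $M=A_n$.

For example, the numbers $1,2,3$ give a double with $EU(\mathbf d)=-(d_1+2d_2+3d_3)^2/36$, which vanishes at $\mathbf d=\pm(1,1,-1)$.

The double can be written as a polytree by keeping only the sums $T_i=S_i+S_i'\in\{-2,0,2\}$. Both copies follow the same rule, so the distribution of $T_i$ given the earlier states depends only on $d_i$ and the unordered pair $\{S_{i-1},S_{i-1}'\}$. That pair is determined by $T_{i-1}$. The utility $-S_nS_n'$ equals $1$ if $T_n=0$ and $-1$ otherwise. We thus get the same expected utilities from the diagram

$$\begin{array}{ccccccccc}
D_1&&D_2&&&&D_n&&\\
\downarrow&&\downarrow&&&&\downarrow&&\\
T_1&\to&T_2&\to&\cdots&\to&T_n&\to&U.
\end{array}\tag{4}$$

Its moral graph has degree at most four. In the ordering $D_1,\dots,D_n,T_1,\dots,T_n,U$, each cluster lies within the set formed by one node and its parents. So it has at most three nodes and at most $N$ configurations.

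### 4.2 ORACLE COMPUTATION AS A BALANCING PROBLEM

Let $L$ be accepted by a nondeterministic polynomial-time machine with an oracle $B$ in PP, and fix an input $w$. Let $t$ bound the running time on $w$. Let $b\ge1$ bound the number of coins that the machine for $B$ uses on queries of length at most $t$. Both bounds are polynomial in $|w|$.

For $z\in\{0,1\}^b$, let $R(q,z)\in\{0,1\}$ be the verdict of the machine for $B$ on query $q$ with coins $z$, where surplus coins are ignored. Put $\#(q)=\sum_zR(q,z)$. Then $q\in B$ if and only if $\#(q)>2^{b-1}$.

Let a bit string $\mathbf d$ list $t$ binary nondeterministic choices and $t$ claimed counts $c_1,\dots,c_t\in\{0,\dots,2^b\}$. Each count takes $b+1$ bits, and larger values are read as $2^b$. The string defines a run that needs no oracle: follow the listed choices for at most $t$ steps, and answer the $i$th query $q_i$ positively exactly when $c_i>2^{b-1}$.

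Read $z$ as an integer in $\{0,\dots,2^b-1\}$, write $[\cdot]$ for the indicator of a condition, and define

$$Z_0=[\text{the run does not accept}],\qquad Z_i=R(q_i,z)-[z<c_i]\quad(1\le i\le t),$$

with $Z_i=0$ if the run makes fewer than $i$ queries.

Each $Z_i$ is a difference of two bits computable in polynomial time from $(w,\mathbf d,z)$. Take a circuit for these bits, with $w$ fixed, and regard it as a network. The bits of $\mathbf d$ are decision nodes, the bits of $z$ are independent fair chance nodes, and the gates and the $Z_i$ are deterministic chance nodes. Mark $Z_0,\dots,Z_t$.

The run does not depend on $z$. So $\mu_0(\mathbf d)=0$ exactly when it accepts, and for each query made,

$$\mu_i(\mathbf d)=\frac{\#(q_i)-c_i}{2^b}.\tag{5}$$

If $\mathbf d$ balances the network, every count used is true. The run then receives correct answers and accepts, so $w\in L$. Conversely, if $w\in L$, the choices of an accepting run and the true counts of its queries balance the network. Lemma 1 applies with $M=2^b$.

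### 4.3 THE COMPLEXITY THEOREM

**Theorem 1** (de Campos and Ji [5]) *The problem of deciding, for a LIMID and a rational $k$, whether $MEU>k$ is NP-complete under bounded induced width and NP^PP-complete in general.*

*Proof*: For membership, guess a pure strategy $\Delta$. It remains to test whether $EU(\Delta)>k$.

Under bounded induced width, also guess an ordering and check its cluster sizes. For each $U$, evaluate $\sum_{\mathbf x}p_\Delta(\mathbf x)f_U(\mathbf x)$ along the ordering: multiply the tables that mention the current node and sum that node out. Every table produced lies within a cluster, so it has at most $N^\gamma$ entries. After clearing denominators, each entry is a sum of at most $|\Omega_{\mathcal X}|$ products of at most $|\mathcal X|+1$ integers of polynomial length, and so has polynomial length itself. The test takes polynomial time, and the problem is in NP.

In general, let $Q$ be the product of all the (positive) denominators in the input, including that of $k$. The integer

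$$h(\mathbf x)=Q^{|\mathcal C|+1}\,p_\Delta(\mathbf x)\Big(\sum_Uf_U(\mathbf x)-k\Big)$$

is computable in polynomial time, and $\sum_{\mathbf x}h(\mathbf x)>0$ exactly when $EU(\Delta)>k$. Encode each configuration by one bit string of a fixed polynomial length, and put $h=0$ on unused strings. Choose a power of two $H\ge\max|h|$ of polynomial length. Draw a uniform string $\mathbf x$ and a uniform $j\in\{-H+1,\dots,H\}$, and accept if $j\le h(\mathbf x)$. Given $\mathbf x$, this happens with probability $1/2+h(\mathbf x)/(2H)$. So the test is in PP, and the problem is in NP^PP.

For hardness, apply Lemma 1. By Section 4.1, an instance of Partition has a solution exactly when Diagram (4), which has bounded induced width, has $MEU>-1/A_n^2$. By Section 4.2, for any $L$ in NP^PP, we have $w\in L$ exactly when the doubled circuit has $MEU>-4^{-b}$. Both diagrams and both thresholds are computable in polynomial time. □

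## 5 DISCUSSION

For the general case, the earlier route has three stages:

1. Reduce an adaptive sequence of PP queries to one existential guess followed by one majority test [16].
2. Encode that test as a Boolean formula while preserving the majority condition [11].
3. Turn the formula into a network, whose maximized variables become decisions [15, 5].

Section 4.2 replaces all three. The queries are never merged, since each has its own utility node. No equality is converted into a majority test, since Equation (2) tests equalities directly. No formula is built, so there are no auxiliary variables whose effect on the counts must be corrected.

For bounded width, the MAXSAT chain of [15] is comparable in length to Section 4.1, but it is a separate argument and its domains grow with the formula. The Partition reductions of [3, 12] keep the domains small by encoding sums as products of numbers $2^{-v_i}$, where the $v_i$ are rescaled inputs. These numbers are in general irrational, so those proofs must round them and show that the error does not close the gap. In Equation (3) the sum is already an expectation and all parameters are exact.

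Diagram (4) therefore also proves the stronger hardness result of [12, Theorem 4 of the arXiv version]. It is a polytree of treewidth two, with one utility node and at most three states per variable. With two states and one utility node, polytrees can be solved in polynomial time [13].

### 5.1 THE CONVENTIONS

The sketch in [5] needs a strategy to be a certificate of polynomial size, and needs inference under bounded width to take polynomial time. The conventions of Section 2 make these requirements explicit. The following observations, which are not used in the proof, show what happens without them.

- *Policy tables must count toward the size.* Given a quantified Boolean formula, make its $\ell$ universal variables fair coins and its existential variables decisions that observe all earlier variables. Compute the truth value by gates and pay it as utility. Then $MEU>1-2^{-\ell}$ exactly when the formula is true. If policy tables were not counted, the problem would be PSPACE-hard.

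- *Cliques must be taken after elimination.* Footnote 3 of [5] speaks of cliques and degrees in the moral graph. By inserting copy gates, the circuit of Section 4.2 can be given fan-out two. The moral graph of its double then has constant degree and constant clique size, yet these instances are NP^PP-hard.

- *A logarithmic bound must account for domain sizes.* Given a 3-CNF formula on $n$ variables, store a random assignment in $\lceil\sqrt n\rceil$ nodes of $\lceil\sqrt n\rceil$ bits. Copy them through one layer per clause, with an extra bit recording whether all clauses so far hold, and charge $1$ if all do. This diagram has size $N=2^{\Theta(\sqrt n)}$, and elimination by layers gives clusters of $O(\log N)$ nodes. It has $MEU>-2^{-n}$ exactly when the formula is unsatisfiable. Membership in NP for such diagrams would give nondeterministic refutations of 3-SAT in time $2^{O(\sqrt n)}$, which are not believed to exist.

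## 6 CONCLUSION

Two copies of a network with shared decisions express a sum of squared expectations, and this accounts for both hardness results of de Campos and Ji. A chain expresses the imbalance of a partition, and a circuit expresses the errors in a list of claimed counts. Beyond the definitions, the proof uses only the NP-completeness of Partition and the simulation of algorithms by circuits. It would be natural to check whether the same chain removes the rounding arguments from other Partition reductions, such as those for MAP and for credal networks.
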